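# The Second Term in the Escape Probability for Stochastic Approximation with Min–Max Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the Robbins–Monro or Kiefer–Wolfowitz recursion with Lipschitz dynamics $b(\cdot)$, gains $n^{-\rho}$ and nondegenerate Gaussian noise. Let $P_n$ be the probability that the interpolated process, started at iteration $n$, leaves a bounded set $G$ by time $T$. Kushner showed that $\log P_n\sim-n^qV$, whether or not $b$ is smooth. We ask whether the kinks of $b$ affect $P_n$ at the next order.

For every Lipschitz $b$, and $G$ with an exterior cone condition, $\log P_n+n^qV_n$ lies between $-Cn^{q/3}$ and $C\log n$. Here $V_n$ is the least action computed with the actual gains. The order $n^{q/3}$ is attained. For a class of piecewise smooth $b$, under a strict optimality condition that is needed only at corners of codimension two or more, we find the second term of $\log P_n$. If $\rho=1$ or $\rho+2q/3<1$, it is $-\Gamma n^{q/3}$, where $\Gamma$ is the integral of a ground state energy along an optimal path. If that path is also unique, the iterates conditioned on escape follow the kink at distance $n^{-2q/3}$, and we find their limiting occupation law.

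## 1. Introduction

We study the recursion in $R^r$

$$X_{j+1}=X_j+a_jb(X_j)+a_j\xi_j/c_j,\qquad a_j=(j+1)^{-\rho},\quad c_j=(j+1)^{-\gamma},\tag{1.1}$$

where $0<\rho\le1$ and $0\le\gamma<\rho/2$. The case $\gamma=0$ is the Robbins–Monro algorithm, and $\gamma>0$ gives the Kiefer–Wolfowitz form. The $\xi_j$ are i.i.d. centered Gaussian vectors with positive definite covariance. We choose coordinates in which the covariance is the identity.

Let $x^n(\cdot)$ be the piecewise linear path that starts at $X_n=x$ and takes time $a_j$ to go from $X_j$ to $X_{j+1}$. Let $\tau^n_G$ be its first exit time from a bounded open set $G\ni x$. Fix $T>0$ and put

$$P_n=P_x\{\tau^n_G\le T\},\qquad q=\rho-2\gamma,\qquad\varepsilon=n^{-q}.$$

Set $w(s)=e^{qs}$ if $\rho=1$, and $w(s)=1$ if $\rho<1$. Define

$$L_0(y,v)=\tfrac12|v-b(y)|^2,\qquad S(t,\psi)=\int_0^tw(s)L_0(\psi,\dot\psi)\,ds .$$

Let $A$ be the set of paths in $C_x[0,T]$ that leave $G$, and let $V=\min_AS(T,\cdot)$. Kushner [1] proved that

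$$\log P_n=-n^qV+o(n^q).\tag{1.2}$$

He stressed that (1.2) needs only Lipschitz continuity, so that it covers dynamics built from maxima and minima. The formula treats a kink of $b$ like any other point. Our question is whether the probability does.

It does not. Take $a_j=1/(j+1)$, $\gamma=0$, $x=0$, $T\ge1$, and

$$b(y)=(-y_1/2-\kappa|y_2|,\,-y_2),\qquad G=(-N,1)\times(-N,N),\tag{1.3}$$

with $\kappa\ge0$ and $N$ large. Then $V=e/2$ for every $\kappa$, but we will see that

$$\log P_n=-\frac{en}{2}-(1.0187\ldots)\Big(\frac{\kappa^2en}{2}\Big)^{1/3}+o(n^{1/3}).\tag{1.4}$$

The informal reason is that the cheapest escape route can run along a kink for a positive time, and leaving the kink then costs an amount linear in the distance. A displacement $h$ costs about $h/\varepsilon$ in the exponent. Keeping the noise within $h$ costs about $\varepsilon/h^2$. These balance at $h=\varepsilon^{2/3}$.

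Section 2 reviews earlier estimates. Section 3 treats the variational problem, and Section 4 states the results. Section 5 deals with arbitrary Lipschitz dynamics. The sharp lower and upper bounds are proved in Sections 6 and 7, and the constants are evaluated in Section 8.

## 2. Earlier Estimates of the Escape Probability

We use one result from [1, Theorem 3]. For Lipschitz $b$ and closed $F\subset C_x[0,T]$,

$$\limsup_n n^{-q}\log P_x\{x^n(\cdot)\in F\}\le-\inf_FS(T,\cdot).\tag{2.1}$$

Dupuis and Kushner [2], and recently Hult, Lindhe, Nyquist and Wu [3], allow much more general noise. Their estimates have the same precision as (1.2).

More is known for diffusions. With smooth coefficients and nondegenerate minimizers there are full expansions with a polynomial prefactor [4], [5]. For the associated Hamilton–Jacobi equations with Lipschitz data, the classical vanishing viscosity rate $\sqrt\varepsilon$ corresponds to an error $n^{q/2}$ in (1.2). Chaintron and Daudin [6] obtain the rate $\varepsilon|\log\varepsilon|$, corresponding to an error $\log n$, but they assume bounded second derivatives in the state. Formula (1.4) shows that such accuracy fails for min–max dynamics. A one-dimensional piecewise smooth diffusion is examined in [7].

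The exponent $1/3$ and the Airy function occur in Kac's formula for $\int|B|\,ds$ [8]. The closest earlier results concern heat kernels. Ikeda and Kusuoka [9] found a term of order $t^{-1/3}$ in the exponent for a nonsmooth metric, and Hsu [10] obtained one for geodesics on a concave boundary. Ferrari and Spohn [11] found the fluctuations of Brownian motion held above a curved barrier. Here there is no barrier, the kink may have any codimension, and the optimal path may join and leave it freely. We need neither uniqueness nor second order nondegeneracy of that path.

We borrow four tools: the weighted $L^2$ method of Davies [12], shifted small ball estimates as in [13], the IMS localization formula [14], and the energy method for dead cores [15].

## 3. The Variational Problem

The letters $C,c$ denote positive constants independent of $n$. We always assume the following.

**(A3.1)** *The function $b$ is Lipschitz. There is $c>0$ such that each $y\in\partial G$ has a unit vector $e$ with $\operatorname{dist}(y+he,G)\ge ch$ for $0<h<c$.*

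Since $P_n$ depends only on the values of $b$ in $G$, we may take $b$ bounded.

For $\rho=1$, put $w_n=w$ and $\nu_n=0$. For $\rho<1$, put

$$\nu_n=n^{\rho-1},\qquad w_n(s)=\big(1+(1-\rho)\nu_ns\big)^{q/(1-\rho)}.$$

In both cases $w_n\ge w\ge1$, and $w_n=w+q\nu_ns+O(\nu_n^2)$ in $C^1[0,T]$. Define $S_n$ and $V_n$ by using $w_n$ in place of $w$. Let $d(y)=\operatorname{dist}(y,G^c)$.

A path of bounded action needs time at least $c$ to travel the distance $d(x)/2$. If such a path is defined on $[0,t]$ with $t\ge c$, and $z$ is bounded, then

$$\text{adding }(s/t)z\text{ to the path changes its action by }O(|z|).\tag{3.1}$$

**Lemma 1.** *Let $\omega$ be $w$ or $w_n$.*

*(a) Let $W(s,y)$ be bounded, measurable and Lipschitz in $y$. Suppose that $\psi$ minimizes $\int_0^t[\omega L_0(\psi,\dot\psi)-W(s,\psi)]\,ds$ with fixed end points. Then $\dot\psi$ and $p=\omega(\dot\psi-b(\psi))$ are bounded and Lipschitz. The bounds are uniform when $1/t$, the action of $\psi$ and the Lipschitz constant of $W$ are bounded.*

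*(b) There is $M$ such that $S_n(t,\psi)+Md(\psi(t))\ge V_n$ for all $n$, all $t\le T$ and all $\psi$ starting at $x$. The same holds for $S$ and $V$.*

*Proof.* (a) The variations $\psi\pm h\vartheta$, with $h\downarrow0$, give $|\int p\cdot\dot\vartheta|\le C\int(1+|p|)|\vartheta|$. So $p$ is absolutely continuous and $|\dot p|\le C(1+|p|)$. Now use the bound on $\int|p|^2$.

(b) The $V_n$ are bounded by some $C_0$. Let $M>2C_0/d(x)$. If the left side is less than $C_0$, then $d(\psi(t))<d(x)/2$, so $t\ge c$. By (3.1), the end point can be moved into $G^c$ at cost $Cd(\psi(t))$, with $C$ independent of $M$. Take $M\ge C$. Q.E.D.

Let $\mathcal M$ be the compact set of minimizers of $S(T,\cdot)$ on $A$. For $\phi\in\mathcal M$, let $t_\phi$ be its first exit time. After $t_\phi$ it solves $\dot\phi=b(\phi)$. On $[0,t_\phi]$ the momentum $p=w(\dot\phi-b(\phi))$ is Lipschitz.

Call a $C^3$ embedded submanifold $\Sigma$ of dimension less than $r$ a *crease* if the one-sided directional derivatives $b'(y;z)$ exist for $y\in\Sigma$, $z\in R^r$, and

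$$b(y+z)=b(y)+b'(y;z)+o(|z|),\quad\text{locally uniformly in }y\in\Sigma .\tag{3.2}$$

Then $b'$ is continuous on $\Sigma\times R^r$.

**(A3.2)** *The points of $G$ where $b$ is not differentiable are covered by countably many creases $\Sigma_i$.*

This holds for all finite min–max combinations of affine functions. It also holds for $b(y)=F(y,|g_1(y)|,\dots,|g_k(y)|)$, if $F\in C^1$, $g_i\in C^3$, and the gradients of those $g_i$ that vanish at a point are independent there.

For $\phi\in\mathcal M$ and a.e. $s<t_\phi$, define

$$U_s(z)=-\dot p(s)\cdot z-p(s)\cdot b'(\phi(s);z),$$

$$\mathcal E_s(\chi)=\int_{R^r}\Big[\frac{|\nabla\chi|^2}{2w(s)}+U_s\chi^2\Big]dz,\qquad\Lambda(s)=\inf\{\mathcal E_s(\chi):\chi\in C_c^\infty,\ \|\chi\|_2=1\}.\tag{3.3}$$

The function $U_s$ is positively homogeneous, and $|U_s(z)|\le C|z|$. The two coefficients in our expansion are

$$\Gamma(\phi)=\int_0^{t_\phi}\Lambda(s)\,ds,\qquad\Theta(\phi)=q\int_0^{t_\phi}sL_0(\phi,\dot\phi)\,ds .$$

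**Lemma 2.** *Assume (A3.1) and (A3.2). For a.e. $s<t_\phi$ we have $U_s\ge0$. Moreover, if $\phi(s)\in\Sigma_i$ and $v$ is tangent to $\Sigma_i$ there, then $U_s(z+v)=U_s(z)$.*

*Proof.* Vary $\phi$ by $h\vartheta(s)z$, where $\vartheta\ge0$ is smooth and supported in $(0,t_\phi)$. Letting $h\downarrow0$ gives $\int\vartheta U_s(z)\,ds\ge0$. Apply this to a countable dense set of $z$.

Next let $y=\phi(s)$, and choose $y_h=y+hv+o(h)$ in $\Sigma_i$. Expanding $b(y_h+hz)$ about $y_h$ and about $y$ gives $b'(y;z+v)=b'(y;z)+b'(y;v)$. Thus $U_s$ is linear on the tangent space. Being nonnegative, it vanishes there. Q.E.D.

In particular $0\le\Lambda\le C$. Our last condition is a strict form of the inequality $U_s\ge0$.

**(A3.3)** *For each $\phi\in\mathcal M$ and a.e. $s$ with $\Lambda(s)>0$, some $\Sigma_i$ contains $\phi(s)$, and $U_s(z)>0$ for every $z$ not tangent to this $\Sigma_i$.*

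This is a restriction only at corners of codimension two or more. Where $b$ is differentiable, $U_s$ is linear and hence zero, so $\Lambda(s)=0$. On a crease of codimension one with unit normal $e$, Lemma 2 gives

$$U_s(z)=\alpha_+(e\cdot z)^++\alpha_-(e\cdot z)^-,\qquad\alpha_\pm\ge0.\tag{3.4}$$

Here $\Lambda(s)>0$ only if both $\alpha_\pm$ are positive.

## 4. Escape Time Formulas

The first theorem requires no structure in $b$.

**Theorem 3.** *Under (A3.1), for large $n$,*

$$-Cn^{q/3}\le\log P_n+n^qV_n\le C\log n .$$

Thus roughness of a Lipschitz $b$ can lower $P_n$ by a stretched exponential factor, relative to $\exp(-n^qV_n)$. It can never raise $P_n$ by more than a power of $n$.

**Theorem 4.** *Assume (A3.1)–(A3.3), and put $r_n=\max(n^{q/3},n^q\nu_n)$. Then*

$$\lim_n\frac{\log P_n+n^qV}{r_n}=\begin{cases}-\inf_{\mathcal M}\Gamma,&\rho=1\ \text{ or }\ \rho<1-2q/3,\\-\inf_{\mathcal M}(\Gamma+\Theta),&\rho=1-2q/3,\\-\inf_{\mathcal M}\Theta,&1-2q/3<\rho<1.\end{cases}$$

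*Without (A3.3), the lower limit is still at least the stated value.*

The term $\Theta$ comes from the slow decrease of the gains when $\rho<1$. For the Robbins–Monro algorithm it dominates precisely when $3/5<\rho<1$.

Let $\pi$ denote the nearest point projection onto a crease, defined near that crease.

**Theorem 5.** *Assume (A3.1)–(A3.3) and $\mathcal M=\{\phi\}$, and let $\rho=1$ or $\rho\le1-2q/3$. Let $I^*\subset(0,t_\phi)$ be a compact interval on which $\phi$ lies in a crease $\Sigma$. Suppose that $U_s$ is positive off the tangent space for a.e. $s\in I^*$. Let $\chi_s$ be the normalized ground state of $-\Delta/2w(s)+U_s$ on the normal space $N_s$ at $\phi(s)$. Then for each bounded Lipschitz $f$,*

$$\int_{I^*}f\big(n^{2q/3}[x^n(s)-\pi x^n(s)]\big)\,ds\ \longrightarrow\ \int_{I^*}\int_{N_s}f\chi_s^2\,dz\,ds\tag{4.1}$$

*in probability under $P_x\{\,\cdot\mid\tau^n_G\le T\}$.*

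Where $\pi$ is undefined, the integrand may be set to zero. The scale $n^{-2q/3}$ is smaller than the scale $n^{-q/2}$ of ordinary fluctuations.

## 5. Estimates for Lipschitz Dynamics

Let $B$ be a standard Brownian motion, put $\sigma=(\varepsilon/w_n)^{1/2}$, and let $Y^y$ solve

$$dY=b(Y)\,ds+\sigma(s)\,dB,\qquad Y(0)=y.$$

The break points of $x^n$ will be called grid points.

**Lemma 6.** *One can construct $x^n$ from $B$, together with a process $\beta$ that is independent of $x^n$, vanishes at the grid points, and satisfies $E|\beta(s)|^2\le C\varepsilon^2$, so that the following holds. For each $N$ there are $C$ and events $\Omega_n$, with $P(\Omega_n^c)\le e^{-N/\varepsilon}$ for large $n$, on which $|\dot x^n|\le Cn^{3/2}$ and*

$$\sup_{s\le T}|x^n+\beta-Y^y|+\int_0^T|\beta|\,ds\le C\varepsilon\qquad\text{for all }|y-x|\le\varepsilon .\tag{5.1}$$

*Proof.* There are $O(1/a_n)$ steps in $[0,T]$, with $j\asymp n$, and $a_n\le\varepsilon$. Let $a_j^{1/2}\xi_j$ be the increment of $B$ over step $j$. Put $\sigma_0=(j+1)^{-q/2}$ on that step. Then $a_j\xi_j/c_j$ is the increment of $\int\sigma_0\,dB$. Let $\beta$ be this martingale minus its linear interpolation. It consists of Brownian bridges, so it has the stated properties.

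The function $m=nw_n^{1/q}$ solves $\dot m=m^\rho$, $m(0)=n$. Hence $m=j+O(1)$ on step $j$. Since $\sigma=m^{-q/2}$, we get $|\sigma-\sigma_0|\le C\varepsilon^{1/2}/n\le C\varepsilon^{3/2}$.

Let $a_j^{1/2}\omega_j$ be the largest displacement of $B$ during step $j$. The $\omega_j$ are i.i.d. with exponential moments. For large $C$, the event

$$\Omega_n=\Big\{\sum\omega_j\le C/a_n,\quad\sup_{s\le T}\Big|\int_0^s(\sigma-\sigma_0)\,dB\Big|\le C\varepsilon\Big\}$$

has the required probability, by Chernoff's bound and the Gaussian maximal inequality. The bound on $\dot x^n$ follows from $|\xi_j|\le\omega_j$.

Write $\underline s$ for the last grid point not exceeding $s$. Then

$$x^n(s)+\beta(s)=x+\int_0^sb(x^n(\underline u))\,du+\int_0^s\sigma_0\,dB .$$

On $\Omega_n$,

$$\int_0^T\big(|x^n(u)-x^n(\underline u)|+|\beta(u)|\big)\,du\le C\sum a_j\big(a_j+(a_j\varepsilon)^{1/2}\omega_j\big)\le C\varepsilon .$$

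Gronwall's inequality gives (5.1). Q.E.D.

In particular, for every grid point $t\le T$,

$$P_n\ge P\{\operatorname{dist}(Y^x(t),G)>C\varepsilon\}-e^{-N/\varepsilon}.\tag{5.2}$$

The next lemma is the basic upper estimate. It uses only the boundedness of $\operatorname{div}b$ and a Lipschitz value function, so no second derivatives appear.

**Lemma 7.** *Let $0\le t_1\le T$. Let $W(s,y)$ and $K(s,y)$ be piecewise continuous in $s$ and vanish for $s>t_1$. Suppose that they are bounded and Lipschitz in $y$, uniformly in $s$ and $n$. Define*

$$J_n=\inf\Big\{S_n(t,\psi)-\int_0^tW(s,\psi)\,ds+Md(\psi(t)):\ t_1\le t\le T,\ \psi(0)=x\Big\},$$

$$\lambda_n(s)=\inf_{\|v\|_2=1}\int\Big[\frac{\varepsilon}{2w_n}|\nabla v|^2+\frac{W+K}{\varepsilon}v^2\Big]dy,\qquad\Xi=\exp\Big(-\frac1\varepsilon\int_0^{t_1}K(s,x^n(s))\,ds\Big).$$

*Then, for large $n$,*

$$E[\Xi;\ t_1\le\tau_G^n\le T]\le n^C\exp\Big(-\frac{J_n}{\varepsilon}-\int_0^{t_1}\lambda_n\,ds\Big).\tag{5.3}$$

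*Proof.* We have $\Xi\le e^{C/\varepsilon}$, and the right side of (5.3) is at least $e^{-C/\varepsilon}$. So $\Omega_n^c$ contributes negligibly if $N$ is large.

Take a time mesh of spacing at most $n^{-3}$ in $[t_1,T]$. On $\Omega_n$, an exit during this interval puts $x^n(t)$ within $C\varepsilon$ of $\partial G$ at some mesh time $t$. It suffices to treat one such $t$. By independence and Chebyshev's inequality, imposing also $|\beta(t)|\le C\varepsilon$ loses at most a factor 2.

By (5.1), the resulting expectation over $\Omega_n$ is at most $Cu(0,y)$ for *every* $|y-x|\le\varepsilon$, where

$$u(s,y)=E\Big[\exp\Big(-\frac1\varepsilon\int_s^tK(s',Y(s'))\,ds'\Big)g(Y(t))\ \Big|\ Y(s)=y\Big].$$

Here $g$ is smooth, $0\le g\le1$, and $g$ equals one within $C\varepsilon$ of $\partial G$ and zero beyond $2C\varepsilon$. The function $u$ lies in $L^2(0,t;H^2)\cap H^1(0,t;L^2)$ and solves

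$$u_s+\frac{\varepsilon}{2w_n}\Delta u+b\cdot\nabla u=\frac K\varepsilon u .$$

Define

$$\Psi(s,y)=\inf_{\psi(s)=y}\Big\{\int_s^t(w_nL_0-W)\,ds'+Md(\psi(t))\Big\}.$$

It is bounded. It is Lipschitz in $y$, uniformly in $n$, as one sees by using the same control $\dot\psi-b(\psi)$ from two initial points. Dynamic programming then shows that it is Lipschitz in $s$, and that

$$\Psi_s+b\cdot\nabla\Psi-|\nabla\Psi|^2/2w_n\ge W\quad\text{a.e.}$$

Put $v=e^{\Psi/\varepsilon}u$. Integration by parts gives

$$\frac12\frac{d}{ds}\|v\|_2^2=\int\frac{\varepsilon}{2w_n}|\nabla v|^2+\int\Big[\frac1\varepsilon\Big(\Psi_s+b\cdot\nabla\Psi-\frac{|\nabla\Psi|^2}{2w_n}+K\Big)+\frac{\operatorname{div}b}{2}\Big]v^2 .$$

The right side is at least $(\lambda_n(s)-C)\|v\|_2^2$. Also $\lambda_n=0$ after $t_1$, and $\|v(t)\|_2\le C$ because $Md\le C\varepsilon$ on the support of $g$. Hence $\|v(0)\|_2\le C\exp(-\int_0^{t_1}\lambda_n)$.

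For $|y-x|\le\varepsilon$ we have $\Psi(0,y)\ge J_n-C\varepsilon$. So some such $y$ satisfies

$$u(0,y)\le C\varepsilon^{-r/2}\exp\Big(-J_n/\varepsilon-\int_0^{t_1}\lambda_n\Big).$$

Summing over the mesh proves (5.3). Q.E.D.

*Proof of Theorem 3.* For the upper bound, take $t_1=0$ and $W=K=0$ in Lemma 7, and use Lemma 1(b).

For the lower bound, let $\phi_n$ attain $V_n$, with exit time $t$. Let $e$ be the vector in (A3.1) at $\phi_n(t)$. Put $h=\varepsilon^{2/3}$ and $\psi=\phi_n+(s/t)he$. By (3.1), $S_n(t,\psi)\le V_n+Ch$.

Suppose that $\int\sigma\,dB$ stays within $c'h$ of $\int(\dot\psi-b(\psi))\,ds$ on $[0,t]$, where $c'$ is small. Gronwall's inequality then gives $\operatorname{dist}(Y^x(\underline t),G)\ge ch/2$ for large $n$. By the Cameron–Martin formula, symmetry and Jensen's inequality, this event has probability at least

$$e^{-S_n(t,\psi)/\varepsilon}\,P\Big\{\sup_{s\le t}\Big|\int_0^s\sigma\,dB\Big|\le c'h\Big\}\ge\exp\Big(-\frac{V_n}\varepsilon-\frac{Ch}{\varepsilon}-\frac{C\varepsilon}{h^2}\Big).$$

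Now apply (5.2). Q.E.D.

## 6. The Lower Bound in Theorem 4

Fix $\phi\in\mathcal M$. Since $S_n(T,\phi)=V+\nu_n\Theta(\phi)+O(\nu_n^2)$, it suffices to prove

$$\log P_n\ge-S_n(T,\phi)/\varepsilon-\varepsilon^{-1/3}(\Gamma(\phi)+o(1)).\tag{6.1}$$

**Choice of test functions.** Call a smooth $\chi>0$ admissible if $\|\chi\|_2=1$ and $\nabla\log\chi(z)+kz$ is bounded and Lipschitz for some $k>0$. Normalizing $(\chi_0^2+\delta e^{-|z|^2})^{1/2}$, with $\chi_0\in C_c^\infty$ and $\delta\downarrow0$, shows that admissible functions give the infimum in (3.3). One countable family $\{\chi^i\}$ serves for all $s$.

Fix $\eta>0$. By monotone convergence, $\int\min_{i\le k}\mathcal E_s(\chi^i)\,ds$ decreases to $\Gamma(\phi)$. Approximating measurable sets by finite unions of intervals, we obtain an admissible step function $s\mapsto\chi_s$ with $\int\mathcal E_s(\chi_s)\,ds\le\Gamma(\phi)+\eta$.

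Let $e$ be the vector in (A3.1) at $\phi(t_\phi)$, and fix a small $h\in(0,\eta)$. On a final interval, replace $\chi_s^2$ by the Gaussian density with mean $he$ and covariance $h^4\,\mathrm{Id}$. Make that interval so short that

$$\int_0^{t_\phi}\mathcal E_s(\chi_s)\,ds\le\Gamma(\phi)+2\eta.$$

**Change of measure.** Let $t=\underline{t_\phi}$ and $Y=Y^x$. Define

$$\zeta=\varepsilon^{-2/3}(Y-\phi),\qquad D=\varepsilon^{-2/3}(b(Y)-b(\phi)),\qquad m=w_n^{-1}\nabla\log\chi_s(\zeta).$$

Let $Q$ be the measure under which, on $[0,t]$,

$$dY=(\dot\phi+\varepsilon^{1/3}m)\,ds+\sigma\,d\tilde B$$

with a Brownian motion $\tilde B$. Girsanov's theorem applies because the drifts have linear growth.

Put $p_n=w_n(\dot\phi-b(\phi))$. The change of drift is $p_n/w_n+\varepsilon^{1/3}(m-\varepsilon^{1/3}D)$. Expand the square in $\ell=\log(dQ/dP)$, and integrate $\int p_n\cdot d\zeta$ by parts. This gives the identity

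$$\begin{aligned}\varepsilon^{1/3}\Big(\ell-\frac{S_n(t,\phi)}\varepsilon\Big)={}&p_n(t)\cdot\zeta(t)+\int_0^t\Big[-\dot p_n\cdot\zeta-p_n\cdot D+\frac{w_n}2|m-\varepsilon^{1/3}D|^2\Big]ds\\&+\varepsilon^{1/6}\int_0^tw_n^{1/2}(m-\varepsilon^{1/3}D)\cdot d\tilde B .\end{aligned}\tag{6.2}$$

**Averaging.** Consider an interval where $\chi_s=\chi$ is constant. Under $Q$, the process $\zeta$ is the diffusion with generator $\frac12\Delta+\nabla\log\chi\cdot\nabla$, run on the clock $\varepsilon^{-1/3}\int ds/w_n$. Its drift is $-kz$ plus a bounded function. It is therefore geometrically ergodic, with invariant density $\chi^2$, and all moments of $\zeta(s)$ are bounded uniformly in $s$ and $n$.

For almost all $s\ne s'$, the variables $\zeta(s)$ and $\zeta(s')$ are thus asymptotically independent, with densities $\chi_s^2$ and $\chi_{s'}^2$. Also $|D|\le C|\zeta|$, and $D(s)-b'(\phi(s);\zeta(s))\to0$ in mean for each $s$. Finally, $p_n\to p$ and $\dot p_n\to\dot p$ uniformly.

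A second moment calculation now shows that the ordinary integral in (6.2) converges in $Q$-probability to $\int\mathcal E_s(\chi_s)\,ds$. The stochastic integral term tends to zero. If $h$ is small, then $|\zeta(t)-he|\le ch/2$ with $Q$-probability at least $1/2$ for large $n$, where $c$ is the constant in (A3.1).

Consequently there is an event of $Q$-probability at least $1/3$ on which

$$\ell\le S_n(T,\phi)/\varepsilon+\varepsilon^{-1/3}(\Gamma(\phi)+C\eta),\qquad\operatorname{dist}(Y(t),G)\ge ch\varepsilon^{2/3}/2-C\varepsilon .$$

Its $P$-probability is the $Q$-integral of $e^{-\ell}$ over it. Now (5.2) gives (6.1). Condition (A3.3) has not been used.

## 7. The Upper Bound and the Conditioned Paths

We will apply Lemma 7 with $W$ close to $U_s$. The main point is that subtracting this $W$ does not lower the minimum of the action, because the minimizers stay exactly on the crease, where $W$ vanishes.

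### 7.1 Paths near a crease

Let $\psi$ be a $C^{1,1}$ path near a crease $\Sigma$, and let $\omega$ be $w$ or $w_n$. Write

$$y=\pi\psi,\qquad z=\psi-y,\qquad\bar p=\omega(\dot y-b(y)).$$

The normal part of $\ddot y$ is the second fundamental form $\mathrm{II}_y(\dot y,\dot y)$. So for a.e. $s$ and each $\zeta$ normal at $y$, the quantity $-\dot{\bar p}\cdot\zeta-\bar p\cdot b'(y;\zeta)$ equals

$$\mathcal U(\zeta)=-\big[\dot\omega(\dot y-b(y))+\omega\,\mathrm{II}_y(\dot y,\dot y)-\omega b'(y;\dot y)\big]\cdot\zeta-\bar p\cdot b'(y;\zeta).\tag{7.1}$$

This is a *continuous* function of $(\omega,\dot\omega,y,\dot y,\zeta)$.

Consider the competitors $y+\zeta$, with $\zeta=(1-\vartheta)z$, where $\vartheta$ is Lipschitz, $0\le\vartheta\le1$, and $\vartheta z=0$ at the ends of the time interval. Put $\delta b=b(y+\zeta)-b(y)$. Expand about $y$ and integrate $\bar p\cdot\dot\zeta$ by parts. Up to a term independent of $\vartheta$, the functional $\int(\omega L_0-W)\,ds$ becomes $\int H(\zeta)\,ds$, where

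$$H(\zeta)=-\dot{\bar p}\cdot\zeta-\bar p\cdot\delta b+\tfrac\omega2|\dot\zeta-\delta b|^2-W(s,y+\zeta)+W(s,y).$$

So if $\psi$ is a minimizer with fixed end points, then

$$\int H(z)\,ds\le\int H(\zeta)\,ds.\tag{7.2}$$

We have $|H(\zeta)|\le C(|\zeta|+|\dot\zeta|^2)$. By (3.2), we also have

$$H(z)\ge\mathcal U(z)+\tfrac14|\dot z|^2-[W(s,\psi)-W(s,y)]-o(|z|).\tag{7.3}$$

Fix $\phi\in\mathcal M$. Call $s_0\in(0,t_\phi)$ *regular* if there is a crease $\Sigma$ such that:

- $\phi(s)\in\Sigma$ for all $s$ near $s_0$;
- $U_{s_0}$ is invariant under translation by tangent vectors;
- on the normal space, $U_{s_0}$ agrees with (7.1) computed for $\phi$ and $w$, and is positive away from zero.

**Lemma 8.** *(a) Under (A3.1)–(A3.3), almost every $s$ with $\Lambda(s)>0$ is regular.*

*(b) Let $I\subset I'$ be concentric compact intervals of different lengths. Suppose that $\psi$ is a minimizer on $I'$ and that $H(z)\ge c(|z|+|\dot z|^2)$ there. If $\sup_{I'}(|z|+|\dot z|)$ is small enough, then $z=0$ on $I$. The threshold is uniform when $I,I',c$ are fixed and the $C^{1,1}$ norm of $\psi$ and the Lipschitz constant of $W$ are bounded.*

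*Proof.* (a) Take $\psi=\phi$, $\omega=w$ and $W=0$. On the set $F_i=\{s:\phi(s)\in\Sigma_i\}$ we have $z=0$, so $\dot z=\ddot z=0$ a.e. there. Hence $U_s=\mathcal U$ on normal vectors for a.e. $s\in F_i$.

Let $s_0$ be such a time which is also a density point of $F_i$, and at which the strict inequality in (A3.3) holds. By continuity and (7.3), $H(z)\ge c|z|$ near $s_0$. Choose nearby $s_1<s_0<s_2$ in $F_i$, and use $\vartheta=1$ on $[s_1,s_2]$. Then (7.2) forces $z=0$ on that interval.

(b) Let the intervals have center $s_0$ and half-lengths $l<l'$. For $l\le u\le(l+l')/2$, put

$$F(u)=\int_{s_0-u}^{s_0+u}(|z|+|\dot z|^2)\,ds,\qquad h=F'(u)^{1/2}.$$

Take $\vartheta=1$ on $[s_0-u,s_0+u]$, and let it fall linearly to zero over a length $h$ on each side. These ramps fit in $I'$ because $h$ is small. If $h=0$, no ramps are needed.

Since $\ddot z$ is bounded, we have $|\dot z|\le Ch$ and $|z|\le Ch^2$ on the ramps. Therefore $|H(\zeta)|\le Ch^2$ there, and (7.2) gives

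$$F(u)\le CF'(u)^{3/2}.$$

If $F(l)>0$, this implies $(F^{1/3})'\ge c$. Then $F((l+l')/2)\ge c(l'-l)^3$, which contradicts the smallness of $z$ and $\dot z$. Q.E.D.

### 7.2 Proof of the upper bound in Theorem 4

Fix $\phi\in\mathcal M$ and a small $\eta>0$. In expressions of the form $C\eta$, the constant is independent of $\eta$ and $\phi$.

**Step 1. Choice of $W$.** Let $s_0$ be a regular time and a Lebesgue point of $\Lambda$. Write $y_0=\phi(s_0)$ and $U^0=U_{s_0}$, and let $\Pi$ be the projection onto the normal space at $y_0$. The map

$$\Phi(y)=(\mathrm{Id}-\Pi)(y-y_0)+\Pi(y-\pi y)$$

satisfies $D\Phi(y_0)=\mathrm{Id}$ and $U^0(\Phi(y))=U^0(y-\pi y)$. Choose a ball $O$ about $y_0$ on which $\|D\Phi-\mathrm{Id}\|\le\eta$. Make it so small that, for some $c_0>0$, we have $U^0(z)\ge c_0|z|$ for all $z$ normal to $\Sigma$ at a point of $O$.

Every sufficiently short interval $I$ centered at $s_0$ satisfies $|I|\Lambda(s_0)\ge\int_I\Lambda-\eta|I|$. Moreover, on a neighborhood of $I$,

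$$\phi(s)\in O\cap\Sigma,\qquad|w(s)/w(s_0)-1|\le\eta,\qquad\mathcal U\ge(1-\eta/4)U^0\ \text{ on normal vectors at }\phi(s).$$

By Lemma 8(a) and Vitali's covering theorem, there are finitely many disjoint compact intervals of this kind with

$$\sum|I|\Lambda(s_0)\ge\Gamma(\phi)-C\eta.\tag{7.4}$$

Enlarge them slightly to disjoint intervals $I'$ on which the same three conditions hold. Choose $t_1<t_\phi$ to the right of all the $I'$, with $q\int_0^{t_1}sL_0(\phi,\dot\phi)\,ds\ge\Theta(\phi)-\eta$.

Put $W_0(s,y)=(1-\eta)U^0(y-\pi y)$ for $s\in I$ and $y\in O$. Put $W_0=0$ when $s$ is in none of the intervals $I$. Let $c_1>0$ be at most $\eta c_0/4$ for each interval, and set $d_s(y)=\min(|y-\phi(s)|,1)$. For small $\delta>0$, define

$$W(s,y)=\min\{W_0(s,y),\ c_1(\delta-d_s(y))\},\qquad s\le t_1,$$

and $W=0$ for $s>t_1$. When $d_s(y)\ge\delta$, the minimum is understood to be its second entry. Thus $W$ is defined everywhere. It is bounded and Lipschitz in $y$, uniformly in $\delta$.

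**Step 2. The minimum is not lowered.** We claim that, for some $\delta>0$ and all large $n$,

$$J_n\ge V+\nu_n(\Theta(\phi)-2\eta).\tag{7.5}$$

Otherwise there are $\delta_k\to0$ and $n_k\to\infty$ for which (7.5) fails. Let $(t^k,\psi_k)$ attain $J_{n_k}$. By Lemma 1(a), the $\psi_k$ are bounded in $C^{1,1}$. Since $-W\ge c_1(d_s-\delta_k)$ on $[0,t_1]$, any subsequential limit $(t,\psi)$ satisfies

$$S(t,\psi)+Md(\psi(t))+c_1\int_0^{t_1}d_s(\psi(s))\,ds\le V.$$

Lemma 1(b) forces $\psi=\phi$ on $[0,t_1]$. Hence $\psi_k\to\phi$ in $C^1[0,t_1]$.

Apply Section 7.1 to $\psi_k$ on an interval $I'$. For large $k$, continuity of (7.1) gives $\mathcal U\ge(1-\eta/2)U^0$. The definition of $W$ gives

$$W(s,\psi_k)-W(s,y)\le(1-\eta)U^0(z)+c_1|z|.$$

By (7.3), $H(z)\ge(\eta c_0/4-o(1))|z|+|\dot z|^2/4$. Lemma 8(b) now puts $\psi_k$ on the crease throughout $I$.

It follows that $W(s,\psi_k(s))\le0$ for all $s$. Using Lemma 1(b) again, and $w_n\ge w$, we get

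$$J_{n_k}\ge V+\int_0^{t_1}(w_{n_k}-w)L_0(\psi_k,\dot\psi_k)\,ds\ge V+\nu_{n_k}(\Theta(\phi)-\eta-o(1)).$$

This is a contradiction, and (7.5) is proved. Fix such a $\delta$.

**Step 3. The spectral term.** Since $W_0(s,y)\le C|y-\phi(s)|$, there is $\delta'>0$ such that $W=W_0$ in the tube $\{d_s\le3\delta',\ s\le t_1\}$. Take $\delta'$ so small that this tube lies in $G$, and in $O$ when $s\in I$.

For $s\le t_1$, put $K=C_1(d_s-\delta')^+$, and put $K=0$ afterwards. Choose $C_1$ so that $W+K\ge1$ where $d_s\ge2\delta'$ and $s\le t_1$. Then $W+K\ge0$ everywhere, so $\lambda_n\ge0$.

For $s\in I$, let $\mathcal Q$ be the quadratic form defining $\lambda_n(s)$. Take smooth $g_1,g_2$ with $g_1^2+g_2^2=1$, where $g_1=1$ on $\{d_s\le2\delta'\}$ and $g_1=0$ off $\{d_s\le3\delta'\}$. The identity

$$\sum_i|\nabla(g_iv)|^2=|\nabla v|^2+v^2\sum_i|\nabla g_i|^2$$

gives $\mathcal Q(v)\ge\mathcal Q(g_1v)+\mathcal Q(g_2v)-O(\varepsilon)\|v\|_2^2$.

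We have $\mathcal Q(g_2v)\ge\varepsilon^{-1}\|g_2v\|_2^2$. In $\mathcal Q(g_1v)$, drop $K$ and change variables to $\zeta=\varepsilon^{-2/3}\Phi(y)$. Homogeneity of $U^0$ and (3.3) give

$$\mathcal Q(g_1v)\ge(1-C\eta)\varepsilon^{-1/3}\Lambda(s_0)\|g_1v\|_2^2 .$$

Together with (7.4), this shows that, for large $n$,

$$\int_0^{t_1}\lambda_n\,ds\ge\varepsilon^{-1/3}(\Gamma(\phi)-C\eta).\tag{7.6}$$

**Step 4. Conclusion.** Let $\mathcal N_\phi$ be the open set of paths that stay within less than $\delta'$ of $\phi$ on $[0,t_1]$. If $x^n\in\mathcal N_\phi$, then $\Xi=1$ and $\tau^n_G>t_1$. Lemma 7, (7.5) and (7.6) give

$$\log P_x\{x^n\in\mathcal N_\phi,\ \tau_G^n\le T\}\le-n^qV-n^q\nu_n\Theta(\phi)-n^{q/3}\Gamma(\phi)+C\eta r_n.\tag{7.7}$$

Finitely many of the $\mathcal N_\phi$ cover $\mathcal M$. The rest of $A$ is closed, and the infimum of the action over it exceeds $V$. By (2.1), it contributes negligibly. Letting $\eta\downarrow0$ proves Theorem 4. Q.E.D.

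### 7.3 Proof of Theorem 5

Write $Z_n$ and $Z$ for the left and right sides of (4.1). By adding a constant and considering also $-f$, it suffices to take $f\ge0$ and show that the conditional probability of $\{Z_n\le a\}$ tends to zero for each $a<Z$.

Fix $h>0$. For $s\in I^*$, define $\Lambda^h(s)$ by adding $hf(\Pi_sz)$ to $U_s(z)$ in (3.3), where $\Pi_s$ projects onto $N_s$. Elsewhere put $\Lambda^h=\Lambda$. Almost every point of $I^*$ is regular for $\Sigma$.

Repeat Step 1 with $\Lambda^h$ in place of $\Lambda$. Choose each interval either inside $I^*$, using the crease $\Sigma$, or disjoint from $I^*$. Step 2 is unchanged.

In Step 3, for $s\in I^*$, add to $K$ the term

$$h\varepsilon^{2/3}f\big(\varepsilon^{-2/3}(y-\pi y)\big),$$

multiplied by a cutoff that equals one on the $3\delta'$-tube. We take $\delta'$ small enough for $\pi$ to be defined on the support of the cutoff. This term is nonnegative, and is bounded and Lipschitz uniformly in $n$. If the balls $O$ are small enough, then in the coordinates of Step 3

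$$hf\big(\varepsilon^{-2/3}(y-\pi y)\big)\ge hf(\Pi\zeta)-\eta U^0(\zeta).$$

So (7.6) holds with $\int\Lambda^h$ in place of $\Gamma(\phi)$.

On $\mathcal N_\phi$ we now have $\Xi=\exp(-hn^{q/3}Z_n)$. Apply Lemma 7 and Markov's inequality, and divide by the lower bound (6.1). Since $r_n=n^{q/3}$ in the present range,

$$\limsup_nn^{-q/3}\log P_x\{Z_n\le a,\ x^n\in\mathcal N_\phi\mid\tau_G^n\le T\}\le ha-\int_{I^*}(\Lambda^h-\Lambda)\,ds+C\eta .$$

On $N_s$ the potential $U_s$ tends to infinity, so the lowest eigenvalue is simple and isolated. Hence $(\Lambda^h-\Lambda)/h\to\int f\chi_s^2$ as $h\downarrow0$, and these quotients are bounded by $\sup f$. Choosing first $h$ and then $\eta$ small makes the right side negative. By (2.1) and uniqueness of $\phi$, the conditional probability that $x^n\notin\mathcal N_\phi$ also tends to zero. Q.E.D.

## 8. The Values of $\Lambda$ and $\Gamma$

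**8.1 The case of a simple kink.** Let $U_s$ have the form (3.4), with $\alpha_\pm>0$. After scaling, the eigenfunctions on the two sides are multiples of $\mathrm{Ai}(\alpha_\pm^{1/3}|z|-\mu\alpha_\pm^{-2/3})$. Thus $\Lambda(s)=(2w(s))^{-1/3}\mu$, where $\mu$ is the least positive root of

$$\alpha_+^{1/3}\mathrm{Ai}'(-\mu\alpha_+^{-2/3})\,\mathrm{Ai}(-\mu\alpha_-^{-2/3})+\alpha_-^{1/3}\mathrm{Ai}'(-\mu\alpha_-^{-2/3})\,\mathrm{Ai}(-\mu\alpha_+^{-2/3})=0 .$$

If $\alpha_+=\alpha_-=\alpha$, this becomes

$$\Lambda(s)=\mu_1\big(\alpha^2/2w(s)\big)^{1/3},\tag{8.1}$$

where $-\mu_1=-1.0187\ldots$ is the first zero of $\mathrm{Ai}'$.

Multiplying the eigenvalue equation by $\chi_s'$ and integrating gives $\int U_s'\chi_s^2=0$. So the occupation law in Theorem 5 gives mass $\alpha_-/(\alpha_++\alpha_-)$ to the positive side of the kink.

**8.2 The case (1.3).** The origin is globally asymptotically stable. For $\kappa=1/2$, an orthogonal change of coordinates gives $b_i(y)=-y_i+\frac12\max(y_1,y_2)$. This is the mean field of Q-learning with one state and two equally good actions.

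For large $N$, a path of action at most $e/2$ can leave $G$ only through the side $y_1=1$. Put $u=\dot\psi-b(\psi)$. The Schwarz inequality gives

$$\psi_1(t)=\int_0^te^{-(t-s)/2}(u_1-\kappa|\psi_2|)\,ds\le\big(2te^{-t}S(t,\psi)\big)^{1/2}.$$

Hence $V=e/2$. The unique optimal path exits at $t_\phi=1$, and up to that time

$$\phi(s)=(se^{(1-s)/2},0),\qquad p(s)=(e^{(1+s)/2},0),\qquad U_s(z)=\kappa e^{(1+s)/2}|z_2|.$$

By (8.1), $\Lambda(s)=\mu_1(\kappa^2e/2)^{1/3}$ for all $s<1$. Theorem 4 now gives (1.4). In particular, the order $n^{q/3}$ in Theorem 3 cannot be improved.

The effect does not depend on the symmetry of this example. Let $\kappa>0$, and add to $b$ a function that is small in $C^1$. By Lemma 1 and uniqueness, the new optimal paths are $C^1$-close to $\phi$ on $[1/8,7/8]$. On unit normals, (7.1) is then close to $\kappa e^{(1+s)/2}$. The argument of Lemma 8(b) keeps these paths on the axis during $[1/4,3/4]$, so $\inf_{\mathcal M}\Gamma$ remains positive.

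**8.3 Cases not covered.** We have not treated singular noise covariance or non-Gaussian noise. At corners where (A3.3) fails, we have only Theorem 3 and the lower bound in Theorem 4. For $1-2q/3<\rho<1$, Theorem 4 identifies the second term, but not the smaller contribution of the kinks.

## References

[1] H. J. Kushner, "Asymptotic behavior of stochastic approximation and large deviations", LCDS Report 83-1, Brown Univ., 1983; IEEE Trans. Automat. Control, 29, 1984, 984–990.

[2] P. Dupuis, H. J. Kushner, "Stochastic approximations via large deviations: asymptotic properties", SIAM J. Control Optim., 23, 1985, 675–696.

[3] H. Hult, A. Lindhe, P. Nyquist, G.-J. Wu, "A weak convergence approach to large deviations for stochastic approximations", arXiv:2502.02529.

[4] R. Azencott, "Petites perturbations aléatoires des systèmes dynamiques: développements asymptotiques", Bull. Sci. Math., 109, 1985, 253–308.

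[5] W. H. Fleming, M. R. James, "Asymptotic series and exit time probabilities", Ann. Probab., 20, 1992, 1369–1384.

[6] L.-P. Chaintron, S. Daudin, "Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton–Jacobi equations", arXiv:2506.13255.

[7] Y. Chen, A. Baule, H. Touchette, W. Just, "Weak-noise limit of a piecewise-smooth stochastic differential equation", arXiv:1307.5227.

[8] M. Kac, "On the average of a certain Wiener functional and a related limit theorem in calculus of probability", Trans. Amer. Math. Soc., 59, 1946, 401–414.

[9] N. Ikeda, S. Kusuoka, "Short time asymptotics for fundamental solutions of diffusion equations", in Stochastic Analysis, Lecture Notes in Math. 1322, Springer, 1988.

[10] P. Hsu, "Short-time asymptotics of the heat kernel on a concave boundary", SIAM J. Math. Anal., 20, 1989, 1109–1127.

[11] P. L. Ferrari, H. Spohn, "Constrained Brownian motion: fluctuations away from circular and parabolic barriers", Ann. Probab., 33, 2005, 1302–1325.

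[12] E. B. Davies, "Explicit constants for Gaussian upper bounds on heat kernels", Amer. J. Math., 109, 1987, 319–333.

[13] A. de Acosta, "Small deviations in the functional central limit theorem with applications to functional laws of the iterated logarithm", Ann. Probab., 11, 1983, 78–101.

[14] H. L. Cycon, R. G. Froese, W. Kirsch, B. Simon, Schrödinger Operators, Springer, 1987.

[15] J. I. Díaz, L. Véron, "Local vanishing properties of solutions of elliptic and parabolic quasilinear equations", Trans. Amer. Math. Soc., 290, 1985, 787–814.
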